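\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Om}{\Omega}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mfA}{\mathfrak A}
\newcommand{\df}{\,\mathrm d}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the existence of optimal dampings\\
for weakly degenerate wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
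\maketitle

\begin{abstract}
Gu, Yang, Sun and Zhou proved that, for a weakly degenerate wave equation on a
bounded domain, the exponential decay rate with a prescribed prefactor attains
its maximum among dampings with given mean and given positive lower and upper
bounds. We give a short proof of this theorem and of its finite-time version,
based on Duhamel's formula and the unweighted Rellich theorem. It applies to
every bounded open subset of the half-space, every degeneracy exponent in
$[0,2]$, and every prefactor greater than one. In a separate section we show
that their finite-time optimality condition can fail under the attainability
assumption alone, and we prove it when the largest singular value of the optimal
propagator is simple and isolated.

\medskip
\noindent\textbf{Keywords:} Degenerate wave equation; Optimal damping;
Weak-star semicontinuity; Duhamel's formula

\medskip
\noindent\textbf{AMS subject classifications (2020):} 35L80, 49J20, 49K20, 93D23.
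\end{abstract}

\section{Introduction}

This paper concerns the choice of the coefficient $V$ in the system
\begin{equation}\label{eq:wave}
\begin{cases}
\partial_{tt}\varphi-\Div(A\nabla\varphi)+V(x)\partial_t\varphi=0,
 &\mbox{in }\Om\times(0,+\infty),\\
\varphi=0,&\mbox{on }\partial\Om\times(0,+\infty),\\
\varphi(0)=\varphi^0,\quad\partial_t\varphi(0)=\varphi^1,&\mbox{in }\Om.
\end{cases}
\end{equation}
Throughout, $\Om$ is a nonempty bounded open subset of
$\mathbb R^N_+=\{x_N>0\}$, and
\[
A=\diag(1,\ldots,1,w),\qquad w=x_N^\alpha,\qquad 0\le\alpha\le2 .
\]
The weakly degenerate case is $0<\alpha<1$. The boundary condition means that
$\varphi(t)$ lies in the space $H_0^1(\Om;w)$ of Section~\ref{S2}. We write
$S_V(t)$ for the solution operator on $\mcH=H_0^1(\Om;w)\times L^2(\Om)$.

Fix $0<H<\beta<K$ and $C_0>1$. The admissible dampings form the set
\[
\mcS=\mcS(H,K;\beta)=\Big\{V\in L^\infty(\Om)\colon H\le V\le K\mbox{ a.e.},\
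\int_\Om V\df x=\beta|\Om|\Big\},
\]
and the design problem is to maximize over $\mcS$ the decay rate
\begin{equation}\label{eq:rate}
\omega(V)=\sup\big\{\omega>0\colon\|S_V(t)\|\le C_0e^{-\omega t}
\mbox{ for all }t\ge0\big\}.
\end{equation}
Its counterpart at a fixed time $T>0$ is to minimize $\|S_V(T)\|$, that is, to
maximize
\begin{equation}\label{eq:rateT}
\omega_T(V)=\frac1T\log\frac{C_0}{\|S_V(T)\|}.
\end{equation}

For nondegenerate waves, damping design has been studied with spectral criteria
\cite{CO,HH}, in an abstract setting \cite{FI}, and by relaxation of the damping
set \cite{MPP}. For degenerate waves, see \cite{ACL} on stabilization in one
dimension and \cite{YZ} on observability in higher dimensions.

The closest work is that of Gu, Yang, Sun and Zhou \cite{GYSZ}, who posed the two
problems above for $0<\alpha<1$ and $C^2$ domains with a flat boundary portion in
$\{x_N=0\}$. Their main theorem \cite[Theorem 3.7]{GYSZ} states that $\omega$ has
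a maximizer, and \cite[Theorem 4.7]{GYSZ} states the same for $\omega_T$. Both are
deduced from the strong convergence of solutions, locally uniformly in time,
under weak-star convergence of the dampings. That convergence takes a Hardy
inequality, a weighted compact embedding, the Aubin--Lions--Simon theorem, the
identification of a limit equation, the convergence of the dissipated energy, and
two applications of the Arzel\`a--Ascoli theorem.

Our proof needs none of these steps. A bound on a norm survives weak limits, so
weak convergence of solutions at a single time is enough. Duhamel's formula
reduces this to the weak convergence of a product at each fixed time, so no
compactness in time is required. Weak convergence can be tested on compactly
supported functions, so the degenerate boundary plays no part. Beyond elementary
analysis, we use only the theorems of Lax--Milgram and Hille--Yosida, to define
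$S_V$, and those of Rellich and Banach--Alaoglu. In particular, no approximation
theorem for semigroups, such as that of Trotter--Kato, is invoked.

The ingredients themselves are classical. We keep from \cite{GYSZ} the direct
method and the bound on the velocity of strong solutions. Duhamel's formula was
used for weakly convergent time-dependent controls in \cite{BMS}. Obtaining
semicontinuity by writing a criterion as an infimum is familiar from spectral
design problems such as \cite{HH}.

Section~\ref{S2} constructs the semigroup and checks that \eqref{eq:rate} is well
defined. Section~\ref{S3} proves both existence theorems
(Theorem~\ref{thm:main}). Section~\ref{S4} is a supplement, not needed for that
proof, on the remaining principal statement of \cite{GYSZ}, the optimality
condition \cite[Theorem 4.9]{GYSZ}. That statement does not hold as written:
Theorem~\ref{thm:opt} proves it under an additional spectral hypothesis, and
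Theorem~\ref{thm:counter} gives a counterexample without it.

\section{Preliminaries}\label{S2}

This section collects what is needed to give meaning to the problem. All spaces
are real. We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and
norm of $L^2(\Om)$, and $\|\cdot\|$ for the norms of $\mcH$ and $\mathcal L(\mcH)$.

\subsection{Energy spaces}

Put $a(u,z)=\int_\Om\nabla u\cdot A\nabla z\df x$. Since $w$ is bounded away from
zero on compact subsets of $\Om$, the functions
$u\in L^2(\Om)\cap H^1_{\rm loc}(\Om)$ with $a(u,u)<\infty$ form a Hilbert space
with squared norm $\|u\|_2^2+a(u,u)$. Let $H_0^1(\Om;w)$ be the closure of
$C_0^\infty(\Om)$ in it. For $u\in C_0^\infty(\Om)$, integration by parts gives
$\|u\|_2^2=-2(u,x_N\partial_{x_N}u)\le2\|u\|_2\|x_N\partial_{x_N}u\|_2$. Hence
\begin{equation}\label{eq:poincare}
\|u\|_2^2\le C_P\,a(u,u)\quad\mbox{on }H_0^1(\Om;w),\qquad
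C_P=4\sup_\Om x_N^{2-\alpha}.
\end{equation}
Thus $\mcH$ is a Hilbert space with the inner product
$\langle(u,v),(z,q)\rangle=a(u,z)+\int_\Om vq\df x$. Let
$\mcA u=-\Div(A\nabla u)$ on
$D(\mcA)=\{u\in H_0^1(\Om;w)\colon\mcA u\in L^2(\Om)\}$. By density,
$(\mcA u,z)=a(u,z)$ for $u\in D(\mcA)$ and $z\in H_0^1(\Om;w)$.

\subsection{Semigroup and exponential decay}

For $0\le V\le K$, define
\[
\mfA_V(u,v)=(-v,\ \mcA u+Vv)\quad\mbox{on}\quad D=D(\mcA)\times H_0^1(\Om;w).
\]
Then $\langle\mfA_V(u,v),(u,v)\rangle=\int_\Om Vv^2\df x\ge0$. For $(f,g)\in\mcH$,
the equation $(I+\mfA_V)(u,v)=(f,g)$ reads $v=u-f$, $\mcA u+(1+V)u=g+(1+V)f$, and
is solvable by the Lax--Milgram theorem. So $\mfA_V$ is maximal accretive. By the
Hille--Yosida theorem \cite[Proposition 7.1 and Theorem 7.4]{Brezis}, $D$ is dense
and $-\mfA_V$ generates a contraction semigroup $S_V(t)$. For $\Phi\in D$, the
orbit $S_V(t)\Phi=(\varphi(t),\partial_t\varphi(t))$ stays in $D$, is $C^1$ in
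$\mcH$, solves \eqref{eq:wave}, and satisfies
\begin{equation}\label{eq:HY}
\|\mfA_VS_V(t)\Phi\|\le\|\mfA_V\Phi\|.
\end{equation}

The usual perturbed energy argument (compare \cite[Proposition 2.5]{GYSZ}, where
the prefactor is $2$) shows that the set in \eqref{eq:rate} is nonempty for every
$C_0>1$.

\begin{proposition}\label{prop:rate}
For every $V\in\mcS$, we have $0<\omega(V)=\inf_{T>0}\omega_T(V)\le K$.
\end{proposition}

\begin{proof}
For $\Phi\in D$, set $E=\frac12\|S_V(t)\Phi\|^2$ and
$F=(\varphi,\partial_t\varphi)+\frac12(V\varphi,\varphi)$. By \eqref{eq:wave} and
\eqref{eq:poincare},
\[
E'=-(V\partial_t\varphi,\partial_t\varphi),\qquad
F'=\|\partial_t\varphi\|_2^2-a(\varphi,\varphi),\qquad |F|\le cE,
\]
where $c=\sqrt{C_P}+KC_P$. Take $0<\delta\le H/2$ with
$1+c\delta\le C_0^2(1-c\delta)$. Then
$(E+\delta F)'\le-2\delta E\le-\delta(E+\delta F)$, whence
$E(t)\le C_0^2e^{-\delta t}E(0)$. Also $E'\ge-2KE$. By density,
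\[
e^{-Kt}\le\|S_V(t)\|\le C_0e^{-\delta t/2},
\]
so $\delta/2\le\inf_T\omega_T(V)\le K$. Finally, the inequality in \eqref{eq:rate}
holds at $t=T>0$ exactly when $\omega\le\omega_T(V)$.
\end{proof}

\section{Shape design}\label{S3}

Both existence theorems come from the following lemma.

\begin{lemma}\label{lem:lsc}
Let $V_n,V\in\mcS$ and $V_n\to V$ weak-star in $L^\infty(\Om)$. Then, for every
$T>0$,
\[
\|S_V(T)\|\le\liminf_{n\to\infty}\|S_{V_n}(T)\|.
\]
\end{lemma}

\begin{proof}
Fix $\Phi\in D$, and let $v_n(s)$ be the second component of $S_{V_n}(s)\Phi$.
Integrating the derivative of $s\mapsto S_V(T-s)S_{V_n}(s)\Phi$ gives Duhamel's
formula
\begin{equation}\label{eq:duhamel}
S_{V_n}(T)\Phi-S_V(T)\Phi=\int_0^TS_V(T-s)\big(0,\,(V-V_n)v_n(s)\big)\df s .
\end{equation}

We claim that $(V-V_n)v_n(s)\to0$ weakly in $L^2(\Om)$ for each fixed $s$. These
functions have norm at most $K\|\Phi\|$, so it suffices to test them against
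$\chi\in C_0^\infty(\Om)$. The first component of $\mfA_{V_n}S_{V_n}(s)\Phi$ is
$-v_n(s)$, so \eqref{eq:HY} gives
\[
a(v_n(s),v_n(s))^{1/2}\le\|\mfA_{V_n}\Phi\|\le\|\mfA_0\Phi\|+K\|\Phi\|.
\]
As $w$ has a positive minimum on the support of $\chi$, the sequence
$\chi v_n(s)$ is bounded in the unweighted space $H_0^1(\Om)$. By Rellich's
theorem it is relatively compact in $L^2(\Om)$. Since $V-V_n\to0$ weakly in
$L^2(\Om)$, we get $(V-V_n,\chi v_n(s))\to0$, which is the claim.

The integrand in \eqref{eq:duhamel} is therefore bounded by $K\|\Phi\|$ and tends
weakly to zero for each $s$. Pairing with a vector of $\mcH$ and using dominated
convergence, we find that $S_{V_n}(T)\Phi\to S_V(T)\Phi$ weakly. Hence
$\|S_V(T)\Phi\|\le\|\Phi\|\liminf_n\|S_{V_n}(T)\|$, and $D$ is dense.
\end{proof}

\begin{theorem}[Existence of optimal potentials]\label{thm:main}
Let $\Om\subset\mathbb R^N_+$ be nonempty, bounded and open, and let
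$0\le\alpha\le2$, $0<H<\beta<K$ and $C_0>1$. There is $V^*\in\mcS$ such that
\[
\omega(V^*)=\sup_{V\in\mcS}\omega(V).
\]
For each $T>0$ there is also $V_T^*\in\mcS$ which maximizes $\omega_T$, or
equivalently minimizes $\|S_V(T)\|$.
\end{theorem}

\begin{proof}
The set $\mcS$ contains the constant $\beta$ and is bounded. Its constraints are
tested against $L^1$ functions, so it is weak-star closed. By the Banach--Alaoglu
theorem, $\omega$ has a maximizing sequence $V_n$ that converges weak-star to some
$V^*\in\mcS$. For every $T>0$, Lemma~\ref{lem:lsc} and
Proposition~\ref{prop:rate} give
\[
\omega_T(V^*)\ge\limsup_{n\to\infty}\omega_T(V_n)
\ge\lim_{n\to\infty}\omega(V_n)=\sup_{V\in\mcS}\omega(V).
\]
Taking the infimum over $T$ proves the first assertion. For the second, apply the
first inequality to a weak-star convergent maximizing sequence of $\omega_T$.
\end{proof}

This proves \cite[Theorems 3.7 and 4.7]{GYSZ} in full.

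\section{Characterization of the optimal potential}\label{S4}

Duhamel's formula also gives the first variation of the finite-time problem. Fix
$T>0$ and write $U_V=S_V(T)$. Call $\Phi$ \emph{extremal} for $V$ if $\|\Phi\|=1$
and $\|U_V\Phi\|=\|U_V\|$. For $V\in\mcS$ and $\Phi\in\mcH$, let $v(s)$ and $p(s)$
be the second components of $S_V(s)\Phi$ and $S_V(T-s)^*U_V\Phi$, and set
\[
G[V,\Phi]=\int_0^Tv(s)p(s)\df s\in L^1(\Om).
\]

Let $J(u,v)=(u,-v)$. The operator $J\mfA_V$ is symmetric on $D$, so
$\langle JS_V(s)\Phi,S_V(t-s)\Psi\rangle$ is independent of $s$ for
$\Phi,\Psi\in D$. Therefore
\begin{equation}\label{eq:adjoint}
S_V(t)^*=JS_V(t)J .
\end{equation}
For $\Phi\in D$, it follows that $\partial_{tt}p+\mcA p-V\partial_tp=0$, with
$p(T)=\partial_t\varphi(T)$ and
$\partial_tp(T)=-\mcA\varphi(T)+V\partial_t\varphi(T)$. So $G[V,\Phi]$ is the
function called $G_T$ in \cite[Theorem 4.9]{GYSZ}. That theorem asserts that, if
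$V$ minimizes $\|U_V\|$ and $\Phi\in D$ is extremal for $V$, then $G=G[V,\Phi]$
satisfies
\begin{equation}\label{eq:VI}
\int_\Om G\,(W-V)\df x\le0\quad\mbox{for all }W\in\mcS(H,K;\beta).
\end{equation}
Step 2 of its proof uses that $V$ minimizes $W\mapsto\|U_W\Phi\|$ for this fixed
$\Phi$. This does not follow from optimality, since extremal data vary with $W$.

The bang-bang structure is drawn from \eqref{eq:VI} by the classical bathtub
principle.

\begin{lemma}\label{lem:bathtub}
Let $H<\beta<K$ be any real numbers, $V\in\mcS(H,K;\beta)$ and $G\in L^1(\Om)$.
Then \eqref{eq:VI} holds if and only if, for some $\tau\in\mathbb R$,
\begin{equation}\label{eq:switch}
V=K\mbox{ a.e.\ on }\{G>\tau\},\qquad V=H\mbox{ a.e.\ on }\{G<\tau\}.
\end{equation}
\end{lemma}

\begin{proof}
Under \eqref{eq:switch} we have $(G-\tau)(W-V)\le0$, which gives \eqref{eq:VI}.
Conversely, \eqref{eq:VI} forces
$\operatorname{ess\,sup}_{\{V<K\}}G\le\operatorname{ess\,inf}_{\{V>H\}}G$, for
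otherwise moving a little mass to where $G$ is larger would increase $\int GV$.
Both sets have positive measure, so both numbers are finite, and either serves as
$\tau$.
\end{proof}

We record two further facts. First, \eqref{eq:duhamel} holds at any time, for any
two dampings and, by density, for all $\Phi\in\mcH$. Hence
\begin{equation}\label{eq:lip}
\|S_W(t)-S_V(t)\|\le t\|W-V\|_\infty .
\end{equation}
In particular $G\colon\mcS\times\mcH\to L^1(\Om)$ is continuous for the norm
topologies. Pair the formula for $U_W\Phi-U_V\Phi$ with $U_V\Phi$, and use
\eqref{eq:lip} to replace the velocity of $S_W(s)\Phi$ by that of $S_V(s)\Phi$.
For $\|\Phi\|=1$ this gives
\begin{equation}\label{eq:expand}
\Big|\,\|U_W\Phi\|^2-\|U_V\Phi\|^2+2\int_\Om G[V,\Phi](W-V)\df x\Big|
\le2T^2\|W-V\|_\infty^2 .
\end{equation}

Second, suppose that $\sigma^2=\|U_V\|^2$ is an isolated eigenvalue of
$U_V^*U_V$ with finite-dimensional eigenspace $\mcE$. The norm $\sigma_*$ of $U_V$
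on $\mcE^\perp$ is then smaller than $\sigma$, and
\begin{equation}\label{eq:gap}
(\sigma^2-\sigma_*^2)\dist(\Phi,\mcE)^2\le\sigma^2-\|U_V\Phi\|^2
\quad\mbox{for }\|\Phi\|=1 .
\end{equation}
So any sequence of unit vectors with $\|U_V\Phi_n\|\to\sigma$ has a subsequence
converging to a unit vector of $\mcE$.

The next proof follows the standard treatment of min-max problems and multiple
eigenvalues \cite{Danskin,Overton}.

\begin{theorem}[First-order condition under a spectral gap]\label{thm:opt}
Let $V$ minimize $\|U_V\|$ over $\mcS$, and assume that $\|U_V\|^2$ is an isolated
eigenvalue of $U_V^*U_V$ of finite multiplicity $d$. Then there are orthonormal
extremal data $\Phi_1,\ldots,\Phi_d$ and a convex combination $G$ of the functions
$G[V,\Phi_j]$ for which \eqref{eq:VI} and \eqref{eq:switch} hold. If moreover
$|\{G=\tau\}|=0$, then $V\in\{H,K\}$ a.e.
\end{theorem}

For $d=1$ this is the conclusion of \cite[Theorem 4.9]{GYSZ}.

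\begin{proof}
For $W\in\mcS$, consider the quadratic form
$Q_W(\Phi)=\int_\Om G[V,\Phi](W-V)\df x$. By optimality, for $0<\e<1$ there is a
unit vector $\Psi_\e$ with $\|U_{V+\e(W-V)}\Psi_\e\|^2\ge\sigma^2-\e^2$. By
\eqref{eq:expand},
\[
0\le\sigma^2-\|U_V\Psi_\e\|^2\le-2\e Q_W(\Psi_\e)+O(\e^2).
\]
By \eqref{eq:gap}, along a sequence $\e\to0$ the vectors $\Psi_\e$ converge to a
unit vector $\Psi\in\mcE$, and then $Q_W(\Psi)\le0$.

Regard the restrictions of the forms $Q_W$ to $\mcE$ as symmetric matrices. They
form a convex set which misses the open cone of positive definite matrices.
Separating the two sets gives a positive semidefinite matrix $\Theta$ of trace one
with $\tr(\Theta Q_W)\le0$ for all $W$. Taking its eigenvectors as the $\Phi_j$
and its eigenvalues as weights, we obtain \eqref{eq:VI}. Lemma~\ref{lem:bathtub}
gives the rest.
\end{proof}

In general the convex combination cannot be replaced by a single term.

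\begin{theorem}[Attainability is not sufficient]\label{thm:counter}
Let $N=3$ and $0<\alpha<1$. There are a bounded smooth domain
$\Om\subset\mathbb R^3_+$ with a flat boundary portion in $\{x_3=0\}$,\footnote{In
\cite{GYSZ} the closed set $\partial\Om\cap\{x_N=0\}$ is called relatively open.
For a bounded $C^2$ domain with $N\ge2$ this cannot hold literally, and we read it
as having nonempty relative interior.} a time $T>0$, and constants $0<H<\beta<K$
such that every $V\in\mcS$, and in particular every optimal one, has the following
properties.
\begin{enumerate}
\item[\rm(i)] There is an extremal datum for $V$ in $D$.
\item[\rm(ii)] For each extremal datum $\Phi$, both \eqref{eq:VI} and
\eqref{eq:switch} fail for $G=G[V,\Phi]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We perturb a constant damping on a solid torus.

\emph{Step 1. The domain.}
Let $\Sigma\subset(0,1)^2$ be a smooth planar domain whose boundary meets the
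horizontal axis in a segment. In cylindrical coordinates $(r,\theta,x_3)$, put
$\Om=\{(r-R,x_3)\in\Sigma\}$, where $R>1$. The Cauchy--Schwarz inequality on
vertical lines gives
$\int_{\{x_3<\delta\}}u^2\le\delta^{2-\alpha}a(u,u)/(1-\alpha)$. Together with
Rellich's theorem on $\{x_3>\delta\}$, this shows that $H_0^1(\Om;w)$ embeds
compactly in $L^2(\Om)$, and likewise for $\Sigma$. So $\mcA$ has an orthonormal
eigenbasis $\phi_n$ with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$.

By Fourier expansion in $\theta$, these eigenvalues are the min-max values
$\lambda_{k,j}$, $k\ge0$, $j\ge1$, of the quotients
\[
\frac{\int(f_r^2+x_3^\alpha f_{x_3}^2+k^2r^{-2}f^2)\,r\df r\df x_3}
{\int f^2\,r\df r\df x_3}
\]
on the cross-section, counted twice when $k\ge1$. They increase strictly with $k$.
As $R\to\infty$, $\lambda_{k,j}$ tends to the $j$th eigenvalue of the planar
operator $\mcA$ on $\Sigma$. In each of these planar problems the first eigenvalue
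is simple with a positive eigenfunction, because $|f|$ is a minimizer whenever $f$
is, and the interior strong maximum principle applies. Hence
$\lambda_{1,1}<\lambda_{0,2}$ for large $R$. Fix such an $R$. Then
$\lambda_1<\lambda_2=\lambda_3<\lambda_4$, and the normalized eigenfunctions for
$\lambda_2$ are
\[
\psi_\gamma=f(r,x_3)\cos(\theta-\gamma),\qquad\gamma\in\mathbb R,
\quad\mbox{with }f>0 .
\]

\emph{Step 2. The constant damping.}
For a large integer $m$, define $T,b>0$ by
\[
(\lambda_2-\lambda_1)T^2=\big((2m+\tfrac12)^2-1\big)\pi^2,\qquad
b^2=\lambda_1-\pi^2/T^2 .
\]
Put $\beta=2b$, $\mu_n=\sqrt{\lambda_n}$ and $\nu_n=\sqrt{\lambda_n-b^2}$. Then
$\nu_1T=\pi$ and $\nu_2T=(2m+\frac12)\pi$. Since $\nu_2^2>\lambda_2-\lambda_1$, we
may fix $m$ so large that $T>\mu_2/\nu_2^2$.

The space $\mcH$ is the orthogonal sum of the planes $\mcH_n$ with orthonormal
bases $(\phi_n/\mu_n,0)$, $(0,\phi_n)$. On $\mcH_n$,
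\[
e^{bt}S_\beta(t)=\cos(\nu_nt)\,I+\frac{\sin(\nu_nt)}{\nu_n}
\begin{pmatrix}b&\mu_n\\-\mu_n&-b\end{pmatrix}.
\]
This matrix has determinant $1$, and the squares of its entries add up to
$2+4\kappa_n^2$, where $\kappa_n=b|\sin(\nu_nt)|/\nu_n$. Its singular values are
therefore
\begin{equation}\label{eq:sv}
\sqrt{1+\kappa_n^2}\pm\kappa_n .
\end{equation}
At $t=T$ we have $\kappa_1=0$, $\kappa_2=\kappa_3=b/\nu_2$, and
$\kappa_n\le b/\nu_4$ for $n\ge4$. So $\sigma=\|U_\beta\|=\rho e^{-bT}$ with
$\rho=(\mu_2+b)/\nu_2$, and $\sigma^2$ is an isolated double eigenvalue of
$U_\beta^*U_\beta$. The vectors
$\Psi_\gamma=2^{-1/2}(\psi_\gamma/\mu_2,\psi_\gamma)$ satisfy
$U_\beta\Psi_\gamma=\sigma J\Psi_\gamma$, so they are the unit vectors of the
eigenspace $\mcE$. For the datum $\Psi_\gamma$, the matrix formula and
\eqref{eq:adjoint} give
\[
v(s)=2^{-1/2}e^{-bs}(\cos\nu_2s-\rho\sin\nu_2s)\,\psi_\gamma,\qquad
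p(s)=-\sigma v(T-s).
\]
Using $1+\rho^2=2\rho\mu_2/\nu_2$, we obtain
\begin{equation}\label{eq:Gconst}
G[\beta,\Psi_\gamma]
=\frac{\sigma e^{-bT}}2\,\psi_\gamma^2
\int_0^T\big(\rho-(1+\rho^2)\sin\nu_2s\cos\nu_2s\big)\df s
=c_1\psi_\gamma^2,
\end{equation}
where $c_1=\frac12\sigma^2(T-\mu_2/\nu_2^2)>0$. From now on $H=\beta-\e$ and
$K=\beta+\e$, with $\e>0$ small.

\emph{Step 3. Proof of} (i).
Give $D$ the complete norm
$\|\mfA_0\Phi\|=(\sum_n\lambda_n\|\Phi^{(n)}\|^2)^{1/2}$, where $\Phi^{(n)}$ is the
component of $\Phi$ in $\mcH_n$. Let $B_V(u,v)=(0,Vv)$. Since $U_V$ commutes with
$\mfA_V=\mfA_0+B_V$, we have
\[
\mfA_0U_V=U_V\mfA_0+U_VB_V-B_VU_V\quad\mbox{on }D .
\]
With \eqref{eq:lip}, this shows that $U_V-U_\beta=O(\e)$ in both
$\mathcal L(\mcH)$ and $\mathcal L(D)$, uniformly in $V\in\mcS$. By
\eqref{eq:adjoint}, the same is true of $U_V^*-U_\beta^*$.

Let $P$ be the orthogonal projection onto $\mcE\subset D$, and write
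$U_V^*U_V=\sigma^2P+L_V$. The operator $L_\beta$ preserves each $\mcH_n$ and has
norm at most $\sigma_*^2<\sigma^2$ there. So $L_V$ has norm at most
$\sigma_*^2+O(\e)$ on both $\mcH$ and $D$, while $\eta=\|U_V\|^2=\sigma^2+O(\e)$.
For small $\e$, the Neumann series inverts $\eta-L_V$ on both spaces. The operator
$\eta-U_V^*U_V$ is not invertible on $\mcH$ and differs from $\eta-L_V$ by an
operator of finite rank. By the Fredholm alternative its kernel contains a unit
vector $\Phi$. This vector is extremal, and
$\Phi=\sigma^2(\eta-L_V)^{-1}P\Phi\in D$.

\emph{Step 4. Proof of} (ii).
Put $\mathcal Z=\mcS(-1,1;0)$ and $\ell_\gamma(Z)=\int_\Om Z\psi_\gamma^2\df x$.
Suppose that (ii) is false along a sequence $\e\to0$. By Lemma~\ref{lem:bathtub},
there are $V_\e=\beta+\e Z_\e$, with $Z_\e\in\mathcal Z$, and extremal data
$\Phi_\e$ for $V_\e$ such that
\[
\int_\Om G[V_\e,\Phi_\e](Z-Z_\e)\df x\le0\quad\mbox{for all }Z\in\mathcal Z .
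\]
By \eqref{eq:lip} and \eqref{eq:gap}, we may assume that
$\Phi_\e\to\Psi_{\gamma_0}$ in $\mcH$. We may also assume that
$Z_\e\to Z_0\in\mathcal Z$ weak-star. The continuity of $G$ and \eqref{eq:Gconst}
then show that $Z_0$ maximizes $\ell_{\gamma_0}$ over $\mathcal Z$.

For every $\gamma$, we have $\|U_{V_\e}\Psi_\gamma\|\le\|U_{V_\e}\Phi_\e\|$ and
$\|U_\beta\Phi_\e\|\le\|U_\beta\Psi_\gamma\|$. Hence \eqref{eq:expand}, applied at
the constant $\beta$, yields
\[
\int_\Om G[\beta,\Phi_\e]Z_\e\df x\le\int_\Om G[\beta,\Psi_\gamma]Z_\e\df x+O(\e).
\]
In the limit, $\ell_{\gamma_0}(Z_0)\le\ell_\gamma(Z_0)$. By rotational symmetry,
$\max_{\mathcal Z}\ell_\gamma$ does not depend on $\gamma$. So $Z_0$ maximizes
every $\ell_\gamma$. The same is then true of each rotation of $Z_0$, and of its
angular average $\overline Z(r,x_3)\in\mathcal Z$.

Lemma~\ref{lem:bathtub} provides $\tau$ such that $\overline Z=1$ a.e.\ on
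$\{f^2\cos^2\theta>\tau\}$ and $\overline Z=-1$ a.e.\ on
$\{f^2\cos^2\theta<\tau\}$. If $\tau\le0$, then $\overline Z=1$ a.e. If $\tau>0$,
every circle in $\Om$ about the axis has an arc in the second set, so
$\overline Z=-1$ a.e. Both cases contradict $\int_\Om\overline Z\df x=0$. Thus (i)
and (ii) hold for all small $\e$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main}, like \cite[Theorem 3.7]{GYSZ}, concerns the rate
\eqref{eq:rate} with a fixed prefactor. In \cite[Lemma 4.1]{GYSZ} this rate is
identified with $-\lim_{t\to\infty}t^{-1}\log\|S_V(t)\|$, but the two can differ.
For the constant damping of Step 2, the limit equals $b$ by \eqref{eq:sv}, whereas
$\omega(\beta)\le\omega_T(\beta)=b+T^{-1}\log(C_0/\rho)<b$ when $1<C_0<\rho$.
\end{remark}

\section{Conclusion}

The existence of optimal dampings for \eqref{eq:rate} and \eqref{eq:rateT} rests
on the weak-star lower semicontinuity of $\|S_V(T)\|$, which follows from
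Duhamel's formula and interior compactness. The finite-time switching rule holds
with one extremal datum when the largest singular value is simple and isolated,
and may require several data when it is multiple. We have not determined whether
optimal dampings always take only the values $H$ and $K$.

\end{document}
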